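# Learning Firing Times from a Jittered Teacher: Hebbian Rules and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a spiking neuron can learn to fire much more precisely than its teacher. The neuron has excitatory synapses and receives temporally encoded patterns from an arbitrary distribution. The desired firing times are realizable with a margin, but each teacher spike is displaced by independent jitter with a piecewise smooth density, mean zero and finite variance. We give Hebbian rules that reach precision $\delta$ in polynomial time if the postsynaptic potential never decreases, or if the jitter density is known and has a jump in some derivative. For unimodal densities, and assuming that learning with errors (LWE) is hard, no polynomial-time method exists in any other case, although polynomially many examples always suffice. If the first jump is in the $k$-th derivative, our rule takes $\delta^{-2k-O(1)}$ learning cycles on tasks whose size and inverse margin are bounded by fixed powers of $1/\delta$. For potentials that decrease somewhere and densities that dominate their derivatives, LWE implies that this exponent is optimal among all polynomial-time methods, up to an additive constant.

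**Key words:** Hebbian learning, jitter, learning with errors, spiking neuron, supervised learning, temporal coding

## 1. Introduction

A neuron that computes with single firing times has to learn from signals that are themselves imprecisely timed. Ruf and Schmitt [16] proved that a synapse can learn a weight to any precision from differences between firing times. Their neuron is free of noise, sees one pattern repeatedly, and in their error-driven rule fires while the postsynaptic potential is still rising. They pointed to the difficulty of dividing a timing error among several synapses, and they expected that standard methods would take care of noise.

For one repeated pattern, jitter of the teacher can be averaged out. In this article every learning cycle may bring a new pattern, and all synapses learn in parallel. The desired firing times are those of an unknown weight vector with a margin, and they are to be learned to a precision $\delta$ far below the jitter. For the excitatory neurons and piecewise smooth jitter densities of Section 2 we obtain the following results.

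- If the postsynaptic potential never decreases, a parallel form of the rule in [16] tolerates every such jitter (Theorem 1).
- If the density is known and its $k$-th derivative is the first to jump, then a Hebbian rule works also for potentials that decay. Each synapse uses only the differences between three spike times. Each increase of $k$ costs a factor $\delta^{-2}$ (Theorem 2).
- Suppose the potential decreases somewhere and LWE is hard. For densities that dominate their derivatives, no polynomial-time method improves the exponent of our rule by more than an additive constant. For unimodal densities the exponent must still grow linearly in $k$, and for infinitely smooth ones, such as the Gaussian, polynomial-time learning is impossible (Theorem 5). A corresponding bound for statistical queries needs no hardness assumption (Theorem 6).

Thus a leaky neuron can overcome large uniform jitter, while under LWE no efficient method overcomes even a small fixed amount of Gaussian jitter on all tasks. The obstacle is computational, since a polynomial number of examples, with an exponent independent of $k$, always suffices (Theorem 3).

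The closest earlier learning rule is that of Memmesheimer et al. [12], a perceptron-type rule for noise-free target times. Legenstein and Maass [9] gave a criterion for average-case convergence of timing-dependent plasticity with a teacher. Our second rule combines corrections like those of [12] with deconvolution kernels [18], in the way that unbiased estimates are used against label noise [14]. The smoothness of noise is known to govern the *statistical* cost of nonparametric deconvolution [4]. Here it governs the *computational* cost of a problem that is statistically easy.

Maass and Schmitt [11] proved hardness of training a spiking neuron with adjustable delays, whereas we learn only weights and allow arbitrary predictors. Song, Zadik and Bruna [17] obtained lattice-based hardness for a neuron with a periodic activation function and adversarial noise. Our neuron is an ordinary threshold device, and our noise is independent. Other borrowed techniques are credited where they occur.

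Section 2 fixes the model and Section 3 presents the learning rules. Section 4 shows how a neuron can encode an inner product in its firing time, and Section 5 derives the lower bounds from this.

## 2. Basic Assumptions and Definitions

A learning cycle is an interval $[0,T]$. A neuron $v$ has threshold $\Theta>0$ and $n$ excitatory synapses with weights $w\in[0,\infty)^n$. A *pattern* $x=(t_1,\dots,t_n)\in[0,T]^n$ lists the arrival time of one spike at each synapse. The potential is

$$P_w(t)=w\cdot\mathbf e(t),\qquad \mathbf e(t)=(\varepsilon(t-t_1),\dots,\varepsilon(t-t_n)).$$

The response function $\varepsilon:(-\infty,T]\to[0,1]$ vanishes for $t\le0$, is Lipschitz, and has a derivative of bounded variation. On some initial segment $[0,\Lambda]$ it is $C^2$ with $\varepsilon'>0$. This allows a linear initial segment as in [16], as well as the usual alpha and double exponential functions. The firing time $t_v$ is the first $t\in[0,T]$ with $P_w(t)\ge\Theta$. If there is none we put $t_v=T$.

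A *task* with parameters $n,B,\gamma,\delta$ consists of a distribution of patterns and a target weight vector $\widetilde w$ with Euclidean norm at most $B$. Let $\tau=\tau(x)$ be the firing time under $\widetilde w$. For every pattern that occurs we require $\tau\le T-2\delta$ and

$$P_{\widetilde w}\le\Theta-\gamma\ \text{ on }[0,\tau-\delta],\qquad P_{\widetilde w}\ge\Theta+\gamma\ \text{ on }[\tau+\delta,\tau+2\delta].\tag{1}$$

We write $\beta=\sqrt n\,B/\gamma$.

In each cycle a pattern is drawn and the teacher fires at $t_0=\tau+\xi$, possibly outside $[0,T]$. The *jitter* $\xi$ is independent of everything else and has mean zero and finite variance. Its density $p$ is *piecewise smooth*: outside a finite set, all derivatives of $p$ exist and are integrable. They are then bounded and have one-sided limits. The *order* of $p$ is the least $k\ge0$ such that $p^{(k)}$ has a jump, or $\infty$ if there is none. A centred sum of $j$ uniform or exponential variables has order $j-1$, and a sum of $j$ Laplace variables has order $2j-1$. Gaussian jitter has order $\infty$.

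We regard $\varepsilon,T,\Theta$ and, unless stated otherwise, $p$ as fixed. Positive constants $c,C$ may depend on them.

A *learner* receives the parameters and $m$ examples $(x,t_0)$, and predicts a time in $[0,T]$ for a new pattern. Its *error* is the expected distance of this prediction from $\tau$. It *succeeds* if the error is at most $3\delta$. It is *efficient* if it is computed by randomized circuits of size polynomial in $n,B,1/\gamma,1/\delta$. As usual, real numbers are given to polynomially many bits.

Some of our lower bounds use the following assumption.

**(LWE)** *Fix any integer $A\ge2$ and choose $s\in\{\pm1\}^d$ uniformly. Consider samples $(u,b)$, where $u$ is uniform in $[0,1)^d$, $b=u\cdot s+\zeta \bmod 1$, and $\zeta$ is centred Gaussian with standard deviation $d^{-A}$. Polynomial-size circuits distinguish polynomially many such samples from uniform pairs only with advantage $o(1)$.*

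By the reductions in [15, 13, 5], this follows from the standard assumption that short vector problems in lattices are hard to approximate within polynomial factors, in the worst case, by quantum circuits.

## 3. Hebbian Learning under Jitter

Our rules start at $w=0$. After each cycle they add a vector $\Delta w=\eta U$ and reset negative weights to zero. The prediction is the firing time under the weights from a uniformly chosen cycle. Hence the error is the average of $\mathbf E|t_v-\tau|$ over the $m$ cycles. We use the standard estimate behind perceptron convergence.

LEMMA 1. *Suppose $\mathbf E\|U\|^2\le G^2$ in every cycle and $\eta=B/(G\sqrt m)$. Then the average of $\mathbf E[(\widetilde w-w)\cdot U]$ over $m$ cycles is at most $BG/\sqrt m$.*

*Proof.* Resetting negative weights does not increase the distance to $\widetilde w$. So each cycle lowers $\mathbf E\|w-\widetilde w\|^2$ by at least $2\eta\,\mathbf E[(\widetilde w-w)\cdot U]-\eta^2G^2$. The total decrease is at most $B^2$. □

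We always use this learning rate. Rising potentials are handled by a delta rule that weights the timing error of [16] with the response of the synapse:

$$\Delta w_i=\eta\,(t_v-t_0)\,\varepsilon(t_v-t_i).\tag{2}$$

THEOREM 1. *If $\varepsilon$ is nondecreasing on $[0,T]$, then rule (2) succeeds on every task after $O(\beta^2\delta^{-2})$ cycles.*

*Proof.* We may take $G^2=n(T^2+\mathbf E\xi^2)$. Given $w$ and $x$, the mean of $(\widetilde w-w)\cdot U$ is

$$(t_v-\tau)\,\big(P_{\widetilde w}(t_v)-P_w(t_v)\big).$$

Either $P_w(t_v)=\Theta$, or $t_v=T$ and $P_w(t_v)<\Theta$. The function $P_{\widetilde w}$ is nondecreasing and equals $\Theta$ at $\tau$. So the product is nonnegative, and by (1) it is at least $\gamma|t_v-\tau|$ when $|t_v-\tau|\ge\delta$. By Lemma 1 the error is at most $\delta+C\beta/\sqrt m$. □

If $\varepsilon$ decays, the target potential may exceed the threshold only briefly. Most teacher spikes then miss this interval, and strengthening the synapses that are active at $t_0$ can be harmful. We therefore use a learning window $K$ of both signs, chosen so that the harmful changes cancel on average.

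LEMMA 2. *Let $p$ have finite order $k$ and let $\delta\le T/2$. There are a probability density $\rho$ supported in $[-\delta/2,\delta/2]$ and a real function $K$ with $\|K\|_2\le C\delta^{-k-3/2}$ such that*

$$\mathbf E\,K(u+\xi)=\rho(u)\qquad\text{for }|u|\le3T.\tag{3}$$

*Both $K$ and $K'$ are bounded by a polynomial in $1/\delta$.*

*Proof.* Let $p^{(k)}$ have jumps $c_j$ at the points $a_j$. Integration by parts and the Riemann–Lebesgue lemma give

$$(i\omega)^{k+1}\hat p(\omega)=\sum_jc_je^{-i\omega a_j}+o(1)\qquad(|\omega|\to\infty).$$

The sum is bounded, and its mean square over any interval of length $l$ is $\sum c_j^2+O(1/l)$. Hence $|\hat p(\omega)|\ge c|\omega|^{-k-1}$ on a set $E$ that occupies a fixed positive fraction of every sufficiently long interval.

For such a set, the Logvinenko–Sereda theorem (see [8]) states that $\int_E|\hat f|^2\ge c\int|\hat f|^2$ for all $f\in L^2$ supported in a fixed bounded interval. We take the interval $[-4T,4T]$. Consider the operator on $L^2[-4T,4T]$ that restricts the spectrum to $E$ and then restricts the result to the interval. It is self-adjoint and bounded below, hence invertible. So every $f\in L^2[-4T,4T]$ extends to a function $g$ on $\mathbf R$ with spectrum in $E$ and $\|g\|_2\le C\|f\|_2$.

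Let $\varphi$ be a fixed smooth probability density, rescaled to have support in $[-\delta/4,\delta/4]$, and let $g$ be its extension. Define

$$\hat K(\omega)=\hat g(\omega)\hat\varphi(\omega)/\hat p(-\omega)$$

on $E$, and $\hat K=0$ elsewhere. Then $\mathbf EK(u+\xi)=(g*\varphi)(u)$. For $|u|\le3T$ this equals $\rho(u)$, where $\rho=\varphi*\varphi$. Moreover

$$\|K\|_2\le C\|\varphi\|_2\,\sup_\omega|\omega|^{k+1}|\hat\varphi(\omega)|\le C\delta^{-k-3/2}.$$

By the Cauchy–Schwarz inequality, $\int(1+|\omega|)|\hat K|$ is polynomial in $1/\delta$, which bounds $K$ and $K'$. Finally, replace $K$ by its real part. □

For Laplace jitter of scale $b$ one can simply take $K=\rho-b^2\rho''$. The learning rule is

$$\Delta w_i=\eta\int_0^T\Big[K\big(t_0-t_v+u+\tfrac32\delta\big)\,\varepsilon(t_v-t_i-u)-K\big(t_0-t_v-u-\tfrac32\delta\big)\,\varepsilon(t_v-t_i)\Big]du.\tag{4}$$

The change is a fixed function of $t_v-t_i$ and $t_0-t_v$. A synapse needs neither the potential nor any information about other synapses.

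THEOREM 2. *Let $p$ have finite order $k$. On every task, the expected fraction of the $m$ cycles in which rule (4) has $|t_v-\tau|\ge2\delta$ is at most $C\beta\,\delta^{-k-3/2}/\sqrt m$. In particular, the rule succeeds after $O(\beta^2\delta^{-2k-5})$ cycles.*

*Proof.* We may take $G=2\sqrt{nT}\,\|K\|_2$. Fix $w$ and $x$. By (3), averaging over $\xi$ replaces $K$ by $\rho$ and $t_0$ by $\tau$ in (4). We consider the two resulting terms.

*Potentiation.* The first term involves only times $t=t_v-u$ in $[\tau+\delta,\tau+2\delta]$. For these $P_w(t)\le\Theta$, since $t\le t_v$. Hence $(\widetilde w-w)\cdot\mathbf e(t)\ge\gamma$ by (1). If $t_v\ge\tau+2\delta$, the integral covers the whole mass of $\rho$.

*Depression.* The second term vanishes unless $t_v\le\tau-\delta$. In that case $v$ has fired, so $P_w(t_v)=\Theta$ and $-(\widetilde w-w)\cdot\mathbf e(t_v)\ge\gamma$ by (1). If $t_v\le\tau-2\delta$, the integral again covers the whole mass of $\rho$.

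Therefore $\mathbf E[(\widetilde w-w)\cdot U]\ge\gamma\Pr[\,|t_v-\tau|\ge2\delta\,]$, and Lemma 1 gives the first claim. Once this fraction is below $\delta/(2T)$, the error is at most $5\delta/2$. □

Both rules are efficient in the sense of Section 2. The jitter is polynomially bounded with high probability, so $\varepsilon$ and $K$ can be tabulated on a polynomial grid. We can also replace $t_v$ by the first grid point at which the potential is at least $\Theta$. A fine enough grid changes the estimates above by an arbitrarily small inverse polynomial.

If computation is free, smoothness of the jitter does no harm.

THEOREM 3. *For every $p$, of finite or infinite order, some learner succeeds on every task with $O(n\,\delta^{-4}\log(2+\beta))$ examples.*

*Proof.* Take a $\gamma/(2\sqrt n)$-net of the nonnegative vectors of norm at most $B$, with at most $(1+4\beta)^n$ points. By (1), one of its points always fires within $\delta$ of $\tau$. Choose $0<\omega\le1/T$ such that $\mathbf Ee^{i\omega\xi}=\varrho e^{i\psi}$ with $\varrho>0$. If $t_w$ denotes the firing time under $w$, then

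$$\mathbf E\cos\big(\omega(t_0-t_w)-\psi\big)=\varrho\,\mathbf E\cos\big(\omega(\tau-t_w)\big).$$

Select the point of the net that maximizes the sample mean of the cosine on the left. We have $u^2/4\le1-\cos u\le u^2/2$ for $|u|\le1$. So by Hoeffding's inequality the mean squared error is at most $2\delta^2+C\sqrt{n\log(2+\beta)/m}$. □

## 4. Encoding Inner Products in Firing Times

From now on $\varepsilon$ is *not* nondecreasing on $[0,T]$, unless stated otherwise. We first work with input currents $I\ge0$, which produce the potential $\varepsilon*I$, and then replace them by spikes.

Let $F$ be $C^2$ on an interval $[r_0,r_1]$ of length at most $\Lambda$, with $F(r_0)=F'(r_0)=0$. The Volterra equation

$$\varepsilon'(0)J(t)+\int_{r_0}^t\varepsilon''(t-u)J(u)\,du=F''(t)\tag{5}$$

has a continuous solution $J$ that depends linearly on $F$ and satisfies $\|J\|_\infty\le C\|F''\|_\infty$. Extend $J$ by zero. Integrating twice shows that $\varepsilon*J=F$ on $[r_0,r_1]$.

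The next lemma is the only place where we use that $\varepsilon$ decreases somewhere.

LEMMA 3. *There are an interval $W=[r_0,r_1]\subset(0,T)$ of length at most $\Lambda$, a level $H>0$, and a bounded current $I_0\ge0$ on $[0,r_1]$ with $\inf_WI_0>0$, such that $V_0=\varepsilon*I_0$ is at most $H$ before $W$ and equal to $H$ on $W$.*

*Proof.* Let $\psi$ be a smooth probability density that is positive exactly on a short interval $(0,b)$. Then $Y=\varepsilon*\psi$ is smooth, and $Y'>0$ on $(0,\Lambda]$. If $b$ is small enough, $Y'$ is negative somewhere in $(0,T)$. Let $t^*$ be the infimum of such points, and put $Z(t)=Y(t-t^*+\Lambda/2)$. Then $Z'\ge0$ up to $t^*$, and $Z'>0$ near $t^*$.

The ratio $-Y'/Z'$ vanishes at $t^*$ and takes positive values arbitrarily soon afterwards. By Sard's theorem it takes a regular value $c>0$ there. Let $r_0>t^*$ be the first point at which it does so. Then $V=Y+cZ$ is nondecreasing up to $r_0$, with $V'(r_0)=0$ and $V''(r_0)<0$.

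Put $H=V(r_0)$ and solve (5) for $F=H-V$. Since $J(r_0)>0$, the function $J$ is positive on a short interval $W$. Add $J$ to the nonnegative current that produces $V$. □

Let $t_c$ be the midpoint of $W$ and $r$ half its length. We call a task *polynomial* if

$$n\le C_0\delta^{-6},\qquad B=C_0/\sqrt n,\qquad\gamma=\delta^4/C_0,$$

where $C_0$ is a sufficiently large constant depending only on $\varepsilon,T,\Theta$. On these tasks rule (4) needs $O(\delta^{-2k-13})$ cycles, and Theorem 3 needs $O(\delta^{-10}\log(1/\delta))$ examples.

LEMMA 4. *Let $d,L$ be positive integers, $N=dL$ and $Q=2N+1$. Let $z\mapsto\theta_z$ be a bijection from $\{-N,\dots,N\}$ to $\{-N/Q,\dots,N/Q\}$. There are patterns $x(a)$ for $a\in\{-L,\dots,L\}^d$ and weight vectors $w(s)$ for $s\in\{\pm1\}^d$ such that $w(s)$ fires on $x(a)$ exactly at*

$$\tau_z=t_c+r\theta_z,\qquad z=a\cdot s.$$

*With any distribution of $a$, this is a polynomial task with $\delta=r/(5Q)$. The map $a\mapsto x(a)$ has circuits of size polynomial in $N$.*

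*Proof.* We give each possible value $j$ of $z$ a time slot, in which the neuron tests whether $1-(z-j)^2$ is positive. As in [7], products of variables turn such a polynomial test into a linear one.

*Currents.* Fix a $C^2$ function $\phi$ with values in $[0,1]$ and support in $[-2,6]$ such that

$$\phi\le\tfrac14\text{ on }[-2,-1],\qquad\phi(u)=\tfrac12+\tfrac u4\text{ on }[-1,1],\qquad\phi\ge\tfrac34\text{ on }[1,5].$$

Let $h=\delta/2$. For shifts $y_j\in[-h,h]$, to be chosen at the end, put $\phi_j(t)=\phi((t-\tau_j-y_j)/h)$. The times $\tau_j$ are at least $10h$ apart, so these pulses do not overlap. They lie in the interior of $W$. For signs $\varsigma,\varsigma'$ define

$$F_{\varsigma\varsigma'}=\lambda\sum_{j=-N}^N\big(1-(N\varsigma-j)(N\varsigma'-j)\big)\phi_j,\qquad\lambda=ch^2/N^2.$$

Add the corresponding solutions of (5) to $I_0$. For small $c$ we obtain four uniformly bounded currents $I_{\varsigma\varsigma'}\ge I_0/2$ with potentials $V_0+F_{\varsigma\varsigma'}$.

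*Spike trains.* Replace each current $I=I_{\varsigma\varsigma'}$ by a train $S_{\varsigma\varsigma'}$ of $R'=\lceil CR\rceil$ spikes, where $C$ bounds $\int I$. The $l$-th spike occurs when $\int_0^uI$ first reaches $l/R$, or at $r_1$ if it never does. Give each spike the weight $1/R$. On $[0,r_1]$ the resulting potential differs from $\varepsilon*I$ by $\varepsilon'*E$, where $E$ is the difference of the cumulative inputs and $|E|\le1/R$. Since $\varepsilon'$ has bounded variation, this difference and its Lipschitz constant are $O(1/R)$. Choose $R=O(1/\lambda)$ so that they are at most $\lambda/16$ and $\lambda/(8h)$, respectively.

*Synapses.* Write $2a_i=\sum_{l=1}^{2L}a_{il}$ with signs $a_{il}$. For each ordered pair of indices $(i,l),(i',l')$ and each pair of signs $\iota,\iota'$, create a bundle of $R'$ synapses. It receives the train $S_{\iota a_{il},\,\iota'a_{i'l'}}$, one spike per synapse. Its weights are $1/(4N^2R)$ if $(\iota,\iota')=(s_i,s_{i'})$, and zero otherwise. So the pattern depends only on $a$, the weights depend only on $s$, and $n=16N^2R'$.

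Exactly $N+z$ of the $2N$ signs $s_ia_{il}$ are positive, and their mean is $z/N$. Hence the potential depends on $a$ and $s$ only through $z$. On $[0,r_1]$ it equals

$$V_0+\lambda\sum_j\big(1-(z-j)^2\big)\phi_j+E_z,$$

where $|E_z|\le\lambda/16$ and $E_z$ has Lipschitz constant at most $\lambda/(8h)$.

*Firing time.* Take $H+\lambda/2$ as the threshold for the moment, and put $u=(t-\tau_z-y_z)/h$. The terms with $j\ne z$ are nonpositive, and they vanish during the pulse $\phi_z$. So the potential is at least $3\lambda/16$ below the threshold for $u\le-1$, strictly increasing for $|u|\le1$, and at least $3\lambda/16$ above the threshold for $1\le u\le5$. The crossing time $f_z(y)$ satisfies $|f_z(y)-\tau_z-y_z|\le h/4$.

The currents vary continuously with $y$. They vary only on $W$, where they are bounded away from zero. Hence the spike times, and with them $f_z(y)$, are continuous in $y$. The map $y\mapsto(y_z+\tau_z-f_z(y))_z$ sends $[-h,h]^Q$ into itself. By Brouwer's theorem it has a fixed point, and there $f_z(y)=\tau_z$ for all $z$.

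Condition (1) now holds with $\delta=2h$ and margin $3\lambda/16$. Multiply the weights by $\Theta/(H+\lambda/2)$ to restore the threshold $\Theta$. Since $N$ is of order $\delta^{-1}$, $\lambda$ is of order $\delta^4$, and each weight is $O(1/n)$, the task is polynomial. A circuit for $x(a)$ only has to select among four stored trains. □

## 5. Limits of Efficient Learning

Fix an integer $A\ge2$ and let $d\to\infty$. We apply Lemma 4 with

$$M=d^A,\qquad L=2dM,\qquad Q=4d^2M+1,\qquad\alpha=2d^2/Q,\qquad\theta_z\equiv\alpha z\pmod1.$$

This is a bijection because $2d^2$ and $Q$ are coprime. The precision $\delta$ is of order $d^{-A-2}$. The fine position of the output spike reveals how often $\alpha z$ has wrapped around the unit circle, and this is what smooth jitter will hide.

Let $\mu$ be the distribution of $a$ with independent coordinates, each a sum of $d$ independent uniform elements of $\{-2M,\dots,2M\}$. Since $1/(3M)<\alpha<1/(2M)$,

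$$\big|\mathbf E\,e^{2\pi ij\alpha a_1}\big|\le\big((4M+1)\,|\sin\pi j\alpha|\big)^{-d}\le2^{-d}\qquad(0<|j|\le M).\tag{6}$$

We write $\mathcal N_\nu$ for the centred Gaussian density of variance $\nu$.

LEMMA 5. *Assume (LWE). There are distributions $D_s$ of $a$ and numbers $\sigma_d=O(d^3\delta)$ with the following property. Let $m$ be polynomial in $d$. Suppose that $m$ independent jitters, whose law may depend on $d$, are within total variation $o(1)$ of $m$ independent draws from $q_d*\mathcal N_{\sigma_d^2}$, for some probability law $q_d$. Then, for all large $d$, every efficient learner using $m$ examples has error greater than $1/d$ on one of the tasks $(D_s,w(s))$.*

*Proof.* We turn samples $(u,b)$ into examples. The first step is a form of modulus switching [1], and the second uses Gaussian rejection as in [2].

*Step 1.* Suppose $a$ is drawn from $\mu$, the vector $g$ has independent centred Gaussian coordinates of variance $d/M^2$, and $u=\alpha a+g\bmod1$. The $j$-th Fourier coefficient of a coordinate of $u$ is at most $2^{-d}$ for $0<|j|\le M$ by (6), and at most $\exp(-2\pi^2j^2d/M^2)$ for $|j|>M$. So $u$ is within total variation $2^{-\Omega(d)}$ of uniform.

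Given a sample $(u,b)$, draw $a$ from its conditional law given $u$ in this experiment. This law is a product of $d$ explicit distributions on $2L+1$ points. For an LWE sample, the pair $(a,b)$ is then within $2^{-\Omega(d)}$ of a pair with $a\sim\mu$ and

$$b=\theta+\zeta'\bmod1,\qquad\theta=\theta_{a\cdot s}.$$

Here $\zeta'=g\cdot s+\zeta$ is independent of $a$ and Gaussian with variance $\nu=(d^2+1)/M^2$.

*Step 2.* Represent $b$ in $[-\frac12,\frac12)$ and keep the sample with probability $e^{-db^2/2}$. Since $b$ is uniform, a fraction of order $d^{-1/2}$ is kept. If $\theta+\zeta'$ wraps around, then either $|\zeta'|\ge\frac14$, or both $|b|$ and $|\theta+\zeta'|$ are at least $\frac14$. So ignoring the reduction modulo 1 changes the law of a kept sample by only $2^{-\Omega(d)}$.

Completing the square shows that the density of a kept pair is then proportional to

$$\mu(a)\exp\Big(-\frac{d\theta^2}{2(1+d\nu)}\Big)\;\mathcal N_{\nu/(1+d\nu)}\Big(b-\frac{\theta}{1+d\nu}\Big).$$

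Let $D_s$ be proportional to the first two factors. The label $t_c+r(1+d\nu)b$ equals the firing time $\tau_{a\cdot s}$ plus independent Gaussian jitter of variance $\sigma_d^2=r^2\nu(1+d\nu)$. Thus $\sigma_d=O(d^{1-A})=O(d^3\delta)$.

*Step 3.* Produce $m+1$ examples in this way. Add independent draws from $q_d$ to the first $m$ labels and give these examples to the learner. Accept if its prediction for the last pattern is within $d^{-3/4}$ of the last label.

Suppose the learner has error at most $1/d$ on all tasks $(D_s,w(s))$. By Markov's inequality, LWE samples are accepted with probability $1-o(1)$. For uniform samples, the last label is independent of the prediction and has density $O(\sqrt d)$, so they are accepted with probability $O(d^{-1/4})$. By averaging, the draws from $q_d$ can be fixed and built into the circuit. If this happened for infinitely many $d$, it would contradict (LWE). □

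For Gaussian jitter we get a sharp threshold: the attainable precision is essentially that of the teacher.

THEOREM 4. *Let $0<\kappa<1$, and consider polynomial tasks with Gaussian jitter of standard deviation $\sigma$.*

*(a) If $\sigma\le\delta^{1+\kappa}$ and $\delta$ is small, rule (4) with a suitable window succeeds in polynomially many cycles.*

*(b) Assume (LWE) and that $\varepsilon$ is not nondecreasing. If $\sigma\ge\delta^{1-\kappa}$, every efficient learner has error greater than $\delta^\kappa$ on some tasks with arbitrarily small $\delta$.*

*Proof.* (a) Take $K=\varphi$ from the proof of Lemma 2. Except with probability $o(\delta)$, all jitters satisfy $|\xi|\le\delta/4$. Conditioned on this they remain independent, and (3) holds with a density $\rho$ supported in $[-\delta/2,\delta/2]$. So the proof of Theorem 2 applies.

(b) Choose $A$ with $3/(A+2)<\kappa$. For large $d$ we have $\sigma_d<\sigma$ and $\delta^\kappa<1/d$. Apply Lemma 5 with $q_d=\mathcal N_{\sigma^2-\sigma_d^2}$. □

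For other densities we split off a narrow Gaussian by running the heat equation backwards. Signed kernels that turn Gaussian noise into other noise were used by Lou, Bresler and Pananjady [10]. We need estimates for densities of finite smoothness that may vanish. Say that $p$ *dominates its derivatives* if $p>0$ and $p^{(l)}/p$ is bounded for each $l$, away from the exceptional points. Sums of identically distributed Laplace variables give examples of every odd order.

LEMMA 6. *Let $k\ge2$ and let $p$ have order at least $k$. For small $\sigma$ there is a probability density $q$ such that*

*(a) $|q*\mathcal N_{\sigma^2}-p|\le C\sigma^{k-1}p$ everywhere, if $p$ dominates its derivatives;*

*(b) $\|q*\mathcal N_{\sigma^2}-p\|_1\le C\sigma^{k-1}$, if $p$ is unimodal.*

*Proof.* Let $\ell=\lfloor k/2\rfloor$ and $\nu=\sigma^2$, so that $\nu^\ell\le\sigma^{k-1}$. The function

$$q_\nu=\sum_{j<\ell}\frac{(-\nu/2)^j}{j!}\,p^{(2j)}$$

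has integral 1. Differentiating $q_\nu*\mathcal N_\nu$ with respect to $\nu$ gives a telescoping sum, whence

$$q_\nu*\mathcal N_\nu-p=\frac12\int_0^\nu\frac{(-u/2)^{\ell-1}}{(\ell-1)!}\;p^{(2\ell)}*\mathcal N_u\,du.\tag{7}$$

(a) Here $q_\nu\ge0$ for small $\nu$. Since $\log p$ is Lipschitz, $p*\mathcal N_u\le Cp$ for $u\le1$. So (7) proves the claim with $q=q_\nu$.

(b) By (7) the $L^1$ error is $O(\nu^\ell)$, but $q_\nu$ may be negative. The Landau–Kolmogorov inequality (see [3]) states that on a half-line

$$\|f^{(l)}\|_\infty\le C\,\|f\|_\infty^{1-l/j}\,\|f^{(j)}\|_\infty^{l/j}\qquad(0<l<j).$$

Apply it on the half-line leading from a point $t$ away from the mode, where the supremum of $p$ is $p(t)$. With $j=2\ell$ we get $|p^{(l)}|\le Cp^{1-l/(2\ell)}$ everywhere. Outside a bounded interval $p$ is smooth, so there we may take $j=6\ell$ and get $|p^{(l)}|\le Cp^{1-l/(6\ell)}$.

Unimodality and finite variance give $p(t)\le C(1+|t|)^{-3}$. Hence $p^{2/3}\le Cg$, where $g(t)=1/(1+t^2)$. Combining the two bounds and using Young's inequality, we obtain for $0<j<\ell$

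$$\nu^j|p^{(2j)}|\le C\,p^{1-j/\ell}(\nu^\ell g)^{j/\ell}\le p/\ell+C\nu^\ell g.$$

So $q_\nu+C\nu^\ell g\ge0$. Normalizing this function gives a density $q$ with $\|q-q_\nu\|_1=O(\nu^\ell)$. □

We now come to the main lower bound.

THEOREM 5. *Assume (LWE) and that $\varepsilon$ is not nondecreasing. Let $k\ge2$ and let $p$ have order at least $k$. An efficient learner fails on some polynomial tasks with arbitrarily small $\delta$ if*

*(a) $p$ dominates its derivatives and the learner uses at most $\delta^{-(2k-3)}$ examples, or*

*(b) $p$ is unimodal and the learner uses at most $\delta^{-(k-2)}$ examples.*

*Proof.* Take $A=6k$, so that $\delta=O(d^{-6k-2})$. Let $q_d$ be the density from Lemma 6 for $\sigma=\sigma_d=O(d^3\delta)$.

In case (a), the $\chi^2$ divergence of $q_d*\mathcal N_{\sigma^2}$ from $p$ is $O(\sigma^{2k-2})$. So the relative entropy for $m$ draws is

$$O(m\sigma^{2k-2})=O(d^{6k-6}\delta)=o(1),$$

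and by Pinsker's inequality the total variation is $o(1)$. In case (b), the total variation is $O(m\sigma^{k-1})=O(d^{3k-3}\delta)=o(1)$. In both cases Lemma 5 gives an error greater than $1/d$, which exceeds $3\delta$ for large $d$. □

For a density of order $k$ in case (a), the best exponent of $1/\delta$ that an efficient learner can achieve on polynomial tasks thus lies between $2k-3$ and $2k+13$. The local rule (4) achieves the upper value.

COROLLARY. *Assume (LWE). Let $\varepsilon$ and $p$ be any response function and jitter density as in Section 2, with $p$ unimodal. An efficient learner that succeeds on all tasks exists if and only if $\varepsilon$ is nondecreasing on $[0,T]$ or $p$ has finite order. Whenever one exists, rule (2) or rule (4) is such a learner.*

*Proof.* Theorems 1 and 2 give sufficiency. On polynomial tasks with small $\delta$, an efficient learner uses at most $\delta^{-C}$ examples for some $C$. If neither condition holds, Theorem 5(b) applies with $k\ge C+2$. □

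Finally we remove both (LWE) and the conditions on the shape of $p$, for learners that work with averages. A *statistical query* [6] names a function $\Phi(x,t_0)$ with values in $[-1,1]$. The answer may be any number within a given tolerance of its expectation.

THEOREM 6. *Suppose that $\varepsilon$ is not nondecreasing. Let $k\ge2$ and let $p$ have order at least $k$. Every learner that makes polynomially many statistical queries of tolerance $\delta^{k-1}$ has, for some admissible answers, error at least a constant $c>0$ on some polynomial tasks with arbitrarily small $\delta$.*

*Proof.* Again take $A=6k$. Fix $j$ with $0<|j|\le M/2$. By (6), the $2^d$ functions $a\mapsto e^{2\pi ij\alpha\,a\cdot s}$ have pairwise inner products of modulus at most $2^{-d}$ under $\mu$. Their Gram matrix therefore has norm at most 2, and

$$\sum_s\big|\mathbf E_\mu\,f(a)\,e^{2\pi ij\alpha\,a\cdot s}\big|^2\le2\,\mathbf E_\mu|f|^2$$

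for every $f$. For bounded $f$, the expectation on the left thus exceeds $2^{-d/4}$ in modulus only for a fraction $O(2^{-d/2})$ of all $s$.

Let $\Psi(a,\theta)$ have period 1 in $\theta$, with Fourier coefficients $|\Psi_j(a)|\le C(1+|j|)^{-k-1}$. We use the preceding estimate for $0<|j|\le M/2$ and this bound for larger $|j|$. For all but a fraction $O(M2^{-d/2})$ of $s$, we obtain

$$\mathbf E_\mu\Psi(a,\theta_{a\cdot s})=\mathbf E_\mu\Psi_0(a)+O(M^{-k}).\tag{8}$$

Fix a smooth probability density $\chi$ with compact support in $(-\frac12,\frac12)$. For the target $w(s)$, draw $a$ with probability proportional to $\mu(a)\chi(\theta_{a\cdot s})$. The normalizing factor does not depend on $s$, by symmetry, and it is $1+O(M^{-k})$ by (8).

To a query $\Phi$ we associate the periodic extension of

$$\Psi(a,\theta)=\chi(\theta)\int\Phi(x(a),t)\,p(t-t_c-r\theta)\,dt.$$

Since $p^{(k)}$ has bounded variation, the $k$-th derivative of $\Psi$ in $\theta$ is Lipschitz, uniformly in $a$ and $\Phi$. So (8) applies. As $M^{-k}=O(d^{2k}\delta^k)=o(\delta^{k-1})$, the number $\mathbf E_\mu\Psi_0$ is an admissible answer for all but an exponentially small fraction of $s$. We give this answer whenever it is admissible.

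Fix the random choices of the learner. For a fraction $1-o(1)$ of all $s$ it receives the same answers, and so it returns the same predictor $f$. Apply (8) to $\chi(\theta)\,(f(x(a))-t_c-r\theta)^2$. For almost all $s$, the mean squared error is at least $r^2\operatorname{Var}(\chi)-o(1)$. The mean absolute error is at least $1/T$ times this. Averaging over $s$ and the random choices completes the proof. □

Guaranteeing a tolerance of $\delta^{k-1}$ by sample means takes on the order of $\delta^{-(2k-2)}$ cycles. This again matches the exponent of rule (4) up to an additive constant.

## 6. Conclusions

For an excitatory neuron with unimodal, piecewise smooth teacher jitter, and under (LWE), we have determined when firing times that are realizable with a margin can be learned efficiently to arbitrary precision. Whenever any efficient method can do so, a Hebbian rule based on three spike times can do so too. With rising potentials, standard methods do handle the jitter, in line with the expectation in [16]. Once the potential can fall, the cost is governed by the smoothness of the jitter.

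We have treated only the first output spike, and only jitter of the teacher. The lower bounds concern specially constructed pattern distributions, so natural ones may be easier. The window in rule (4) must be matched to the jitter density, and we do not know whether a neuron can find it while learning. For densities that vanish at their singularities, such as sums of exponential delays, it remains open whether the exponent $2k$ is also necessary outside the statistical query model.
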